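# Transductive Error Estimation for Arbitrary Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the error of a classifier can be estimated when all available labels were used to train it. Known positive answers restrict the learning algorithm, and for some unstable algorithms the task is provably impossible. We show that with unlabeled data it is possible for *every* algorithm at almost every training set size. For any labeled full sample and any set of $w$ training sizes, an explicit estimator has average mean squared error at most $4/\sqrt w$. It only reruns the algorithm, at most $\sqrt w$ times. A matching lower bound, valid for all estimators, shows that the minimax rate over training sizes between $n$ and $2n$ is $\Theta(n^{-1/2})$. When binary labels are noisy, we obtain a consistent estimator at every single training size. Without unlabeled data, both guarantees are impossible.

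## 1. Introduction

A learner that trains on all its labeled examples has none left for testing. Estimating its error from the training sample is one of the oldest problems of learning theory (Rogers & Wagner, 1978; Devroye & Wagner, 1979). The known distribution-free solutions rest on a property of the algorithm, such as a small hypothesis space or stability. Gastpar, Nachum, Shafer, and Weinberger (2024a, 2024b) asked which algorithms admit an accurate estimate, or equivalently a tight generalization bound. They proved that some unstable algorithms admit none, even if the estimate is tailored to the algorithm.

In this paper we settle the question in the transductive model, where the unlabeled test points are known, with accuracy averaged over the training set size. In this setting all algorithms admit such an estimate, and we determine the optimal rate. Our results are as follows.

1. For every algorithm and every labeled full sample, the mean squared errors of our estimator at any $w$ training sizes, each at most half the full sample, *sum* to at most $4\sqrt w$ (Theorem 1). With high probability a variant is $\epsilon$-accurate at all but $O(\epsilon^{-4}\log N)$ of these sizes, where $N$ is the size of the full sample (Theorem 2).
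2. The order $\sqrt w$ is optimal, even for estimators that know the algorithm completely (Theorem 4).
3. If binary labels are noisy, no averaging is needed. At every training size $m$ the mean squared error is $O(m^{-1/4})$ (Theorem 3).
4. Unlabeled data is necessary for these guarantees. Without noise, so is the averaging (Proposition 1).

We use the same transductive model as El-Yaniv and Pechyony (2009). They study an algorithm through the set of its outputs over different training sets, viewed as vectors indexed by the full sample. Their *unlabeled-labeled representation (ULR)* writes an output as $U\boldsymbol\alpha$, where the matrix $U$ comes from unlabeled data and only $\boldsymbol\alpha$ depends on labels. For a general algorithm no useful $U$ is available, and they show that the trivial choice gives a vacuous bound.

We use a representation of similar form for the unknown *labels*. The columns of our matrix are outputs of the algorithm on shorter training sets, and each coefficient is computed from labels that its column has not seen. Whenever this representation misjudges a new output, adding that output as a column brings it closer to the true labels. This cannot happen often.

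Section 1.1 reviews related results and Section 2 defines the models. Section 3 introduces the representation. Sections 4 and 5 derive the upper bounds, and Section 6 the lower bounds. Section 7 lists open questions. The longer proofs are in Appendices A–D.

### 1.1 Related Work

Distribution-free guarantees for the leave-one-out estimate of local rules were given by Rogers and Wagner (1978) and Devroye and Wagner (1979); see also Devroye, Györfi, and Lugosi (1996, Chapter 24). Bax, Weng, and Tian (2019) gave a different estimate for such rules. The stability approach of Kearns and Ron (1999) and Bousquet and Elisseeff (2002) now yields sharp bounds for uniformly stable algorithms (Nguyen-Cung & Nguyen, 2026). In transduction, the Rademacher bounds of El-Yaniv and Pechyony (2009) have been localized and sharpened (Yang, 2026). None of these results gives a consistent estimate for a general algorithm.

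On the negative side, Gastpar et al. (2024a) rule out tight algorithm-independent bounds in overparameterized settings. For algorithm-dependent bounds, the hard instances of Gastpar et al. (2024a, 2024b) have noiseless labels and are matched to the sample size. Our theorems show that, once unlabeled data is available, both features are essential. Nachum, Urbanke, and Weinberger (2025, 2026) prove lower bounds for cross-validation, whereas our lower bound applies to all estimators.

Kääriäinen (2005) used unlabeled data to transfer an error bound from validated classifiers to the final one. The bound pays for their disagreement, so it is tight only when they mostly agree. Progressive validation (Blum, Kalai, & Langford, 1999) applies to any algorithm, but it evaluates a mixture of intermediate classifiers. We know of no earlier consistent distribution-free estimate for the final classifier of an arbitrary algorithm.

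Several of our tools are borrowed. The potential argument is the one behind weak regularity (Frieze & Kannan, 1999; Trevisan, Tulsiani, & Vadhan, 2009) and multicalibration (Hébert-Johnson, Kim, Reingold, & Rothblum, 2018). Interleaving copies of a procedure to handle delayed feedback is due to Weinberger and Ordentlich (2002). The pinning lemma (Montanari, 2008) is a Bayesian relative of Theorem 1. Lemma 2 is a simple case of sample amplification (Axelrod, Garg, Sharan, & Valiant, 2020). Our hard distributions are modeled on sparse superposition codes (Joseph & Barron, 2012). Like Gastpar et al. (2024b), we measure their hardness by a conditional variance.

## 2. Definitions

Section 2.1 describes the two learning models, and Section 2.2 specifies what an estimator may use.

### 2.1 Learning Models

An example is a pair $z=(x,y)$. The label set $\mathcal Y$ is arbitrary unless stated otherwise, and the loss is the 0/1 loss. An algorithm $\mathcal A$ may be randomized and may depend on the order and number of its training examples. All functions are assumed measurable.

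In the *transductive model* a full sample of $N$ labeled points is fixed, and the unlabeled points are public. The examples are arranged in a uniformly random order $z_1,\dots,z_N$. At training size $m$ the algorithm receives $S_m=(z_1,\dots,z_m)$ and outputs a labeling $h_m$ of the full sample. The order of the remaining points is hidden. The *test error* is
$$\mathcal L_m=\frac1{N-m}\sum_{i>m}\mathbf 1[h_m(x_i)\ne y_i].$$

In the *inductive model* the examples are i.i.d. from a distribution $P$ with marginal $\mu$ on the points. The algorithm maps $S_m$ to a classifier $h_m$, and $\mathcal L_m=P\{h_m(x)\neq y\}$. We write $Pf$ for the mean of $f(z)$ under $P$. A distribution with labels $\pm1$ is *$\nu$-noisy* if $\nu\le P(y=1\mid x)\le1-\nu$ for all $x$.

### 2.2 Error Estimators

An *estimator* receives $S_m$, the output $h_m$ and unlabeled data, and returns a number $\widetilde{\mathcal L}_m$. It may be randomized. In the transductive model the unlabeled data is the full sample. In the inductive model it consists of fresh draws from $\mu$. The estimator never sees a label that the algorithm did not receive. We write
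$$\mathrm{MSE}_m=\mathbf E\,(\widetilde{\mathcal L}_m-\mathcal L_m)^2 .$$

The estimators in our upper bounds use $\mathcal A$ only by running it. The lower bounds allow any dependence on $\mathcal A$.

## 3. Representing the Labels by Outputs of the Algorithm

A *score* is a function $g(x,c)\in[0,1]$ of a point $x$ and a label $c$. It serves as a substitute for the indicator that $c$ is the label of $x$. For a score $g$, a classifier $h$ and an example $z=(x,y)$, let
$$\phi_g(z)=\sum_{c\in\mathcal Y}\big(\mathbf 1[c=y]-g(x,c)\big)^2,\qquad \rho_{g,h}(z)=\mathbf 1[h(x)=y]-g(x,h(x)).$$
The average of $1-g(x,h(x))$ is computable from unlabeled points. It exceeds the error of $h$ on those points by exactly the average of $\rho_{g,h}$.

**Definition 1 (Update)** *For $\alpha\in\mathbb R$, the score $g\oplus\alpha h$ is obtained from $g$ by adding $\alpha$ to $g(x,h(x))$ for every $x$ and clipping the result to $[0,1]$.*

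**Lemma 1** *For all $g,h,\alpha$ and $z$ we have $\phi_0(z)=1$, $|\rho_{g,h}(z)|\le1$, $\rho_{g,h}(z)^2\le\phi_g(z)$, and*
$$\phi_{g\oplus\alpha h}(z)\le\phi_g(z)-2\alpha\rho_{g,h}(z)+\alpha^2. \tag{1}$$

**Proof:** The first two statements are immediate. The term $c=h(x)$ of $\phi_g(z)$ equals $\rho_{g,h}(z)^2$, which gives the third. The update changes only this term. Before clipping it becomes $(\rho_{g,h}(z)-\alpha)^2$, and clipping does not increase the distance to $0$ or to $1$. $\square$

**Remark 1** *Identify a classifier with the 0/1 vector of its predictions. Apart from clipping, a sequence of updates produces $g=U\boldsymbol\alpha$, where the columns of $U$ are outputs of $\mathcal A$. The estimated accuracy of $\mathbf h$ is then proportional to $(\mathbf h^TU)\boldsymbol\alpha$. The vector $\mathbf h^TU$ counts agreements on test points and requires no test labels. In a ULR the matrix may not depend on labels at all. Here it is enough that each column is fixed before the labels that determine its coefficient are revealed.*

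## 4. An Error Estimate for Every Algorithm

We define the estimator in Section 4.1, analyze it in Section 4.2 and give three variants in Section 4.3.

### 4.1 The Estimator

Fix a set $W=\{m_1<\dots<m_w\}$ of training sizes and a batch size $D\ge1$. Abbreviate $f_j=h_{m_j}$. Set $g_1=\dots=g_D=0$, and for $j\le w-D$ define
$$\alpha_j=\frac1D\sum_{i=m_j+1}^{m_j+D}\rho_{g_j,f_j}(z_i),\qquad g_{j+D}=g_j\oplus\alpha_jf_j . \tag{2}$$
At training size $m_j$ the estimate is
$$\widetilde{\mathcal L}_{m_j}=1-\frac1{N-m_j}\sum_{i>m_j}g_j(x_i,f_j(x_i)). \tag{3}$$

Since $m_{j-D}+D\le m_j$, the score $g_j$ uses only labels in $S_{m_j}$. To compute it, the estimator runs $\mathcal A$ on the prefixes of lengths $m_{j-D},m_{j-2D},\dots$. This takes fewer than $w/D$ runs.

### 4.2 The Transductive Bound

**Theorem 1** *Let $m_w\le N/2$ and $D=\lceil\sqrt w\rceil$. For every algorithm and every labeled full sample, the estimator (3) satisfies*
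$$\frac1w\sum_{m\in W}\mathrm{MSE}_m\le\frac4{\sqrt w}.$$

**Proof:** Let $u_j=N-m_j\in[N/2,N]$, and put
$$e_j=\frac1{u_j}\sum_{i>m_j}\rho_{g_j,f_j}(z_i),\qquad \xi_j=\alpha_j-e_j,\qquad \Phi_j=\sum_{i>m_j}\phi_{g_j}(z_i).$$
Then $e_j=\widetilde{\mathcal L}_{m_j}-\mathcal L_{m_j}$.

*Step 1: A batch measures the error of the estimate.* Condition on $S_{m_j}$ and on the random bits of all runs of $\mathcal A$. This fixes $g_j$, $f_j$ and the test set. The batch in (2) is a sample without replacement from this test set. Hence $\alpha_j$ has conditional mean $e_j$, and $\mathbf E\xi_j^2\le1/D$ because $|\rho|\le1$.

*Step 2: An error of the estimate lowers the potential.* Sum (1) over $i>m_j$. The test set shrinks as the training size grows, and $\phi\ge0$. Therefore, for $j\le w-D$,
$$\Phi_{j+D}\le\Phi_j-u_j(2\alpha_je_j-\alpha_j^2)=\Phi_j-u_j(e_j^2-\xi_j^2). \tag{4}$$
For every $j$, Jensen's inequality and Lemma 1 also give
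$$u_je_j^2\le\Phi_j. \tag{5}$$

*Step 3: Summation.* In each residue class of $j$ modulo $D$, the first potential is at most $N$. Apply (5) to the last index of the class and (4) to the others. Adding the $D$ classes gives
$$\frac N2\sum_{j\le w}e_j^2\le DN+N\sum_{j\le w-D}\xi_j^2 .$$
By Step 1, $\sum_j\mathbf Ee_j^2\le2D+2w/D-2\le4\sqrt w$. $\square$

**Remark 2** *The proof assumes no relation between the outputs at different sizes. For comparison, let $\mathcal A$ predict $+1$ everywhere when $m$ is even and $-1$ everywhere when $m$ is odd. If three quarters of the labels are $+1$, the leave-one-out estimate is off by about $1/2$ at every large training size.*

### 4.3 High Confidence, Induction and Random Training Sizes

Ignoring small updates makes the number of bad training sizes nearly independent of $N$. The proof is in Appendix A.

**Theorem 2** *Let $\epsilon,\delta\in(0,1)$, $W=\{1,\dots,\lfloor N/2\rfloor\}$ and $D=\lceil18\epsilon^{-2}\ln(N/\delta)\rceil$. Modify (2) by setting $g_{j+D}=g_j$ whenever $|\alpha_j|<2\epsilon/3$. For every algorithm and every labeled full sample, with probability at least $1-\delta$,*
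$$|\widetilde{\mathcal L}_m-\mathcal L_m|\le\epsilon\quad\text{for all but at most }\ \frac{9D}{4\epsilon^2}\ \text{ sizes }m\in W.$$

Outside the exceptional sizes, $\widetilde{\mathcal L}_m+\epsilon$ is thus a valid error bound that overshoots by at most $2\epsilon$.

In the inductive model we keep (2) and take the average in (3) over $u$ fresh unlabeled points.

**Corollary 1** *In the inductive model, with $D=\lceil\sqrt w\rceil$, every algorithm and every $P$ satisfy*
$$\frac1w\sum_{m\in W}\mathrm{MSE}_m\le\frac2{\sqrt w}+\frac1{4u}.$$

**Proof:** Repeat the proof of Theorem 1 with $e_j=P\rho_{g_j,f_j}$, $\Phi_j=P\phi_{g_j}$ and $u_j$ replaced by $1$. The initial potentials equal $1$, so $\sum_j\mathbf Ee_j^2\le D+(w-D)/D\le2\sqrt w$. Averaging over the unlabeled points adds a conditionally centered error of variance at most $1/(4u)$. $\square$

In particular, about $\sqrt w$ unlabeled points suffice. The averaging can also be provided by randomness in the training size.

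**Corollary 2** *Let the training size be drawn, independently of the data, from a known distribution $q$, and let $q_*=\max_mq(m)$. In the inductive model there is an estimator with mean squared error at most $2\sqrt{q_*}+1/(4u)$. In the transductive model, if $q$ is supported on sizes at most $N/2$, there is one with mean squared error at most $4\sqrt{q_*}$.*

**Proof:** Given $m$, draw $s$ uniformly from $(0,q(m))$ and use the estimator for $W_s=\{m':q(m')>s\}$. Its mean squared error is $\int_0^{q_*}\sum_{m\in W_s}\mathrm{MSE}_m\,ds$, where $\mathrm{MSE}_m$ refers to $W_s$. Since $\int_0^{q_*}|W_s|\,ds=1$, the Cauchy–Schwarz inequality gives $\int_0^{q_*}\sqrt{|W_s|}\,ds\le\sqrt{q_*}$. Now apply Corollary 1 or Theorem 1. $\square$

## 5. A Fixed Training Size under Label Noise

We now work in the inductive model with a single training size $m$. The idea is to fill the places of withheld examples with artificial ones. Label noise prevents the algorithm from detecting the substitution.

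Given a sample $S$ of size $m$, choose a uniformly random set $T$ of $D$ positions. Replace each example in these positions by a fresh unlabeled point with a uniformly random label, and call the result $S'$. The next lemma is proved in Appendix B.

**Lemma 2** *If $P$ is $\nu$-noisy, $S\sim P^m$ and $D^2\le\nu m$, then the laws of $S$ and $S'$ are at total variation distance at most $D/\sqrt{\nu m}$.*

Define random scores $G_j[S]$ recursively, starting from $G_0[S]=0$. To compute $G_{j+1}[S]$, draw $T$ and $S'$. Then compute $g=G_j[S']$ and $h=\mathcal A(S')$ with fresh randomness, and return
$$g\oplus\alpha h,\qquad \alpha=\frac1D\sum_{i\in T}\rho_{g,h}(z_i),$$
where the $z_i$ are the examples removed from $S$.

The estimator draws $j$ uniformly from $\{0,\dots,D-1\}$ and computes $g=G_j[S_m]$. It outputs the average of $1-g(x,h_m(x))$ over $D$ fresh unlabeled points. In total it uses fewer than $D$ runs of $\mathcal A$ and at most $D^2$ unlabeled points.

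**Theorem 3** *Let $\nu m\ge16$ and $D=\lceil(\nu m)^{1/4}\rceil$. For every algorithm and every $\nu$-noisy distribution,*
$$\mathrm{MSE}_m\le7(\nu m)^{-1/4}.$$

**Proof:** For a fixed sample $s$, let
$$\psi_j(s)=\mathbf E\big[P\phi_g-(P\rho_{g,h})^2\big],\qquad g=G_j[s],\quad h=\mathcal A(s).$$
There are two labels, so Lemma 1 gives $0\le\psi_j\le2$. For $S\sim P^m$ write $\mathbf E\psi_j(S)=\Phi_j-E_j$, where $\Phi_j$ and $E_j$ are the expectations of the two terms. Note that $\Phi_0=1$.

The removed examples are i.i.d. from $P$ and independent of $S'$ and of the fresh randomness. Hence, given $g$ and $h$, the coefficient $\alpha$ has mean $P\rho_{g,h}$ and variance at most $1/D$. We have $D\le2(\nu m)^{1/4}$, so $D^2\le\nu m$. By (1) and then Lemma 2,
$$\Phi_{j+1}\le\mathbf E\psi_j(S')+\frac1D\le\Phi_j-E_j+\frac{2D}{\sqrt{\nu m}}+\frac1D .$$
Sum over $j<D$, use $\Phi_D\ge0$, and add the variance of the unlabeled average:
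$$\mathrm{MSE}_m\le\frac1D\sum_{j<D}E_j+\frac1{4D}\le\frac9{4D}+\frac{2D}{\sqrt{\nu m}}\le7(\nu m)^{-1/4}.\qquad\square$$

## 6. Lower Bounds

Section 6.1 shows that the rate in Theorem 1 is optimal. Section 6.2 shows that its assumptions cannot be dropped.

### 6.1 Optimality of the Rate

**Theorem 4** *There is an absolute constant $c_0>0$ such that for every sufficiently large $n$ there is a deterministic binary classification algorithm with the following properties.*

*(a) There is a prior over $1/4$-noisy distributions with a common marginal $\mu$ such that every estimator, even one that knows $\mu$, has $\mathrm{MSE}_m\ge c_0/\sqrt n$ on average over the prior, for every $m\in[n,2n]$.*

*(b) For every $N\ge4n$ and every transductive estimator, some labeled full sample of size $N$ has $\frac1n\sum_{m=n+1}^{2n}\mathrm{MSE}_m\ge c_0/(4\sqrt n)$.*

The labels will depend weakly on each of about $\sqrt n$ hidden features. At every training size the posterior will be undecided about some of these features, and the algorithm will build its classifier from them.

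*Step 1: The distributions.* Let
$$J=\lceil\sqrt n\rceil,\qquad a=J^{-1/2},\qquad M=\lceil e^{100\sqrt n}\rceil,\qquad H=\sum_{i\le M}\frac1i .$$
Then $100\sqrt n\le H\le100\sqrt n+2$. A point $x$ consists of independent uniform signs $x_{j,i}$, for $j\le J$ and $i\le M$, and an independent $\zeta$ uniform on $[-1,1]$. We call $j$ the *block* of the feature $(j,i)$.

Under the prior, $\theta=(I_1,\dots,I_J)$ has independent coordinates, each equal to $i$ with probability $p_i=1/(iH)$. Given $\theta$, the label $y\in\{\pm1\}$ satisfies
$$\mathbf E[y\mid x]=\tfrac12\sin\Big(a\sum_{j\le J}x_{j,I_j}\Big).$$

*Step 2: The algorithm.* For a nonempty set $K$ of features, let
$$h_K(x)=\operatorname{sgn}\Big(\sin\Big(|K|^{-1/2}\sum_{(j,i)\in K}x_{j,i}\Big)-\zeta\Big),\qquad r_K=|\{j:(j,I_j)\in K\}|.$$
Define
$$\Gamma(S)=\max_K\frac{\operatorname{Var}(r_K\mid S)}{|K|},$$
where the variance is under the posterior of $\theta$. The algorithm outputs $h_K$ for the first maximizing $K$. The following lemma is proved in Appendix C.

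**Lemma 3** *For this algorithm and large $n$, $\operatorname{Var}(\mathcal L_m\mid S_m)\ge\Gamma(S_m)/(256J)$.*

*Step 3: The posterior is undecided.*

**Lemma 4** *There is an absolute constant $c_1>0$ such that $\mathbf E\,\Gamma(S_m)\ge c_1$ for large $n$ and all $m\in[n,2n]$.*

**Proof:** Let $\epsilon=1/100$. Call a distribution over some of the indices $I_l$ *$t$-frozen* if every event $\{I_l=i\}$ has probability at most $t$ or at least $1-t$. Let $\pi$ be the posterior.

If $\pi$ is not $\epsilon$-frozen, a singleton $K$ gives $\Gamma\ge\epsilon(1-\epsilon)$. We may therefore assume that
$$\mathbf P\{\pi\text{ is }\epsilon\text{-frozen}\}\ge1/2. \tag{6}$$

Let $I_1^*,\dots,I_J^*$ be the indices that generated the sample. Call block $j$ *pivotal* if both of the following hold:

- $\pi\{I_j=I_j^*\}\in[1/4,3/4]$.
- Conditioning $\pi$ on at least one of the events $\{I_j=I_j^*\}$ and $\{I_j\ne I_j^*\}$ makes the law of $(I_l)_{l\ne j}$ $4\epsilon$-frozen.

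We use two claims, proved in Appendix D.

**Claim 1.** $\Gamma$ is at least $1/200$ times the number of pivotal blocks.

**Claim 2.** Under (6), each block is pivotal with probability at least $1/(12H)$.

Together they give $\mathbf E\Gamma\ge J/(2400H)$, which is bounded below by an absolute constant. $\square$

**Proof of Theorem 4:** Fresh unlabeled points and the estimator's random bits are independent of $(\theta,S_m)$. So the mean squared error, averaged over the prior, is at least $\mathbf E\operatorname{Var}(\mathcal L_m\mid S_m)$. By Lemmas 3 and 4 this is at least $c_1/(256J)$, which proves (a).

For (b), draw $\theta$ from the prior and then draw the full sample i.i.d. The test points are fresh unlabeled points, so (a) applies to the transductive estimator as an estimator of the inductive error. The inductive error and the test error differ in $L^2$ by at most $(4(N-m))^{-1/2}\le n^{-1/2}$. Hence the root mean squared error for the test error is at least
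$$\sqrt{c_0}\,n^{-1/4}-n^{-1/2}\ge\tfrac12\sqrt{c_0}\,n^{-1/4}$$
for large $n$. Square, average over $m$, and fix a full sample that attains at least the mean. $\square$

Theorem 1 with $W=\{n+1,\dots,2n\}$ and Theorem 4(b) show that the minimax average mean squared error, in the worst case over algorithms, is $\Theta(n^{-1/2})$. Corollary 1 and Theorem 4(a) give the same rate in the inductive model with $u\ge\sqrt n$ unlabeled points.

### 6.2 Necessity of the Assumptions

Part (a) below is a variant of the finite-field examples of Gastpar et al. (2024a). Part (b) hides one such example for each training size inside the unknown marginal.

**Proposition 1** *(a) For every $m$ there are an algorithm and a prior over noiseless distributions with a known marginal such that every estimator has $\mathrm{MSE}_m\ge1/5$ on average over the prior.*

*(b) For every $n$ there are an algorithm and a prior over $1/4$-noisy distributions such that every estimator that uses no unlabeled data has $\mathrm{MSE}_m\ge1/17$ on average over the prior, for all $1\le m\le n$.*

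**Proof:** Let $q$ be a large prime and let $t$ be uniform on $\mathbb F_q$. Independently for each $m$, draw a fair bit $b_m$ and a uniformly random polynomial $F_m$ of degree less than $m+b_m$.

For (a), let $x=t$ and $y=F_m(t)$. The algorithm outputs a polynomial $\widehat F$ of degree less than $m$ that interpolates the sample.

For (b), let $x=(t,F_1(t),\dots,F_n(t))$, and let $y=1$ with probability $3/4$ independently of $x$. Given $m$ examples, the algorithm interpolates the observed values of $F_m$ by such an $\widehat F$. It predicts $+1$ exactly when the coordinate $F_m(t)$ of $x$ equals $\widehat F(t)$.

As $q\to\infty$, the $m$ observed values of $t$ are distinct with probability $1-o(1)$. Given this event, the observed values of $F_m$ are uniform for either value of $b_m$, so the sample is independent of $b_m$. If $b_m=0$, then $\widehat F=F_m$. If $b_m=1$, then with probability $1-1/q$ the two polynomials agree at only $m$ points.

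Thus, up to $o(1)$ in $L^2$, the error is $b_m$ in (a) and $1/4+b_m/2$ in (b). The mean squared errors are at least $1/4-o(1)$ and $1/16-o(1)$, respectively. $\square$

## 7. Concluding Remarks

Unlabeled data makes the error of every classification algorithm estimable from its own training labels, except at a small set of training sizes. The optimal root mean squared error over sizes of order $n$ is $\Theta(n^{-1/4})$, compared with $n^{-1/2}$ for an independent labeled test set of the same size.

We have not determined the optimal rate at a single training size under label noise. Theorems 3 and 4 place the mean squared error between $m^{-1/2}$ and $m^{-1/4}$. The exact rate for narrow ranges of sizes, with $w\ll n$, is also open. Finally, it would be useful to have an estimator that keeps the guarantee of Theorem 1 and improves automatically when the algorithm is stable.

## Appendix A. Proof of Theorem 2

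If $D\ge w$ there is nothing to prove. Otherwise use the notation of Section 4.2. The conditioning in Step 1 also applies to the modified scores. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives
$$\mathbf P\{|\xi_j|>\epsilon/3\}\le2e^{-D\epsilon^2/18}\le2\delta/N.$$
So with probability at least $1-\delta$ we have $|\xi_j|\le\epsilon/3$ for all $j\le w-D$. Assume this event.

A skipped update does not increase the potential. For a performed update, (4) holds and
$$2\alpha_je_j-\alpha_j^2=\alpha_j(\alpha_j-2\xi_j)\ge0,$$
because $|\alpha_j|\ge2\epsilon/3\ge2|\xi_j|$. Hence the potential never increases within a residue class.

Suppose that $|e_j|>\epsilon$. If $j\le w-D$, the update is performed, and by (4) the potential falls by at least $\frac N2\cdot\frac89\epsilon^2$. If $j$ is the last index of its class, then (5) shows that at least this much potential remains. Each class starts with potential at most $N$, so it contains at most $9/(4\epsilon^2)$ such indices. There are $D$ classes. $\square$

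## Appendix B. Proof of Lemma 2

An artificial example has density $\lambda(z)=1/(2P(y\mid x))$ with respect to $P$. We have $P\lambda=1$ and
$$P\lambda^2\le\frac1{4\nu(1-\nu)}\le1+\frac1\nu .$$
The density of $S'$ with respect to $P^m$ is $R=\mathbf E_T\prod_{i\in T}\lambda(z_i)$. If $T'$ is an independent copy of $T$, then
$$\mathbf E_{P^m}R^2=\mathbf E\,(P\lambda^2)^{|T\cap T'|}\le\Big(1+\frac D{\nu m}\Big)^D\le1+\frac{2D^2}{\nu m}.$$

For the first inequality we used that a convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). For the second we used $e^s\le1+2s$ on $[0,1]$. The total variation distance is
$$\tfrac12\mathbf E|R-1|\le\tfrac12(\mathbf ER^2-1)^{1/2}\le D/\sqrt{\nu m}.\qquad\square$$

## Appendix C. Proof of Lemma 3

Fix $K$ and $\theta$, and write $k=|K|$, $b=k^{-1/2}$ and $r=r_K$. Let $A=a\sum_jx_{j,I_j}$ and $B=b\sum_{(j,i)\in K}x_{j,i}$. Averaging over $\zeta$ and $y$ shows that the error of $h_K$ is $\frac12-\frac14\mathbf E[\sin A\sin B]$.

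The sums $A$ and $B$ share exactly $r$ signs. From $2\sin A\sin B=\cos(A-B)-\cos(A+B)$ and independence,
$$\mathbf E[\sin A\sin B]=\cos^Ja\,\cos^kb\cdot\frac{(1+\tau)^r-(1-\tau)^r}2,\qquad\tau=\tan a\tan b .$$

For large $n$ we have $ab\le\tau\le1$. Also $\cos^Ja\ge(1-\frac1{2J})^J\ge\frac12$, and likewise $\cos^kb\ge\frac12$. Increasing $r$ by one increases the fraction by
$$\frac\tau2\big((1+\tau)^r+(1-\tau)^r\big)\ge\tau .$$
So the error is a function of $r$ that falls by at least $ab/16$ at each step.

The variance of a random variable is half the expected squared difference of two independent copies. Hence the posterior variance of the error of $h_K$ is at least
$$\Big(\frac{ab}{16}\Big)^2\operatorname{Var}(r_K\mid S_m)=\frac{\operatorname{Var}(r_K\mid S_m)}{256Jk}.$$
The chosen $K$ is determined by $S_m$, and the lemma follows. $\square$

## Appendix D. Proof of Claims in Lemma 4

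**Proof of Claim 1.** Fix the sample and the numbers $I_l^*$. Suppose that block $j$ is pivotal, and let $E$ be the conditioning event from the definition. Then $\pi(E)\ge1/4$.

For every pivotal block $l$, including $l=j$, the probability $\pi\{I_l=I_l^*\mid E\}$ is within $4\epsilon$ of $0$ or $1$. On the other hand, $\pi\{I_l=I_l^*\}\in[1/4,3/4]$. These two probabilities differ by at least $1/5$, and for at least half of the pivotal blocks the difference has the same sign. Let $K$ consist of the features $(l,I_l^*)$ of those blocks. Then
$$\operatorname{Var}_\pi(r_K)\ge\pi(E)\big(\mathbf E_\pi[r_K\mid E]-\mathbf E_\pi r_K\big)^2\ge\frac{|K|^2}{100}.$$
Since $\Gamma$ is a maximum over all sets, $\Gamma\ge|K|/100$. $\square$

**Proof of Claim 2.** Fix a block $j$. The *column* of a feature is the vector in $\{\pm1\}^m$ of its values on the sample. Let $O$ be the sample without block $j$, including the labels, and let $\mathbf v$ be the column of $(j,I_j^*)$. The pair $(O,\mathbf v)$ is independent of $I_j^*$.

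Generate block $j$ by drawing independent uniform columns $\mathbf c_1,\dots,\mathbf c_M$ and replacing column number $I_j^*$ by $\mathbf v$. Then $\mathcal G=(O,\mathbf v,\mathbf c_1,\dots,\mathbf c_M)$ is independent of $I_j^*$. We will keep $\mathcal G$ fixed and vary $I_j^*$.

*The posterior.* Let $\Lambda(\cdot)$ be the density of $\mathbf v$ given $O$ with respect to the uniform distribution. It is positive because the labels are noisy. Let $\pi_{\mathbf c}$ be the law of $(I_l)_{l\ne j}$ given $O$ and $\mathbf v=\mathbf c$.

By Bayes' rule, an index $i$ whose observed column is $\mathbf c$ has posterior weight proportional to $p_i\Lambda(\mathbf c)$. Given $I_j=i$, the other indices have law $\pi_{\mathbf c}$. Define the following functions of $\mathcal G$:
$$Z=\sum_ip_i\Lambda(\mathbf c_i),\qquad\omega_i=\frac{p_i\Lambda(\mathbf c_i)}Z,\qquad\pi^\circ=\sum_i\omega_i\pi_{\mathbf c_i},\qquad i_0=\frac{\Lambda(\mathbf v)}{HZ}.$$
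If $I_j^*=i$, then
$$\pi\{I_j=i\}=\frac{i_0}{i_0+(1-\omega_i)\,i}. \tag{7}$$
Moreover, given $I_j=i$ the other indices have law $\pi_{\mathbf v}$. Given $I_j\ne i$, their law is within total variation distance $\omega_i$ of $\pi^\circ$.

*One of the two laws is often frozen.* Let $B_1$ be the event that $\pi_{\mathbf v}$ or $\pi^\circ$ is $3\epsilon$-frozen. It depends only on $\mathcal G$.

Suppose that $\pi$ is $\epsilon$-frozen. Then one of the events $\{I_j=I_j^*\}$ and $\{I_j\ne I_j^*\}$ has posterior probability at least $1-\epsilon$, and the corresponding conditional law is $2\epsilon$-frozen. If in addition $\omega_{I_j^*}\le\epsilon$, then $B_1$ holds. By independence, $\mathbf E\,\omega_{I_j^*}=\mathbf E\sum_ip_i\omega_i\le1/H$. So (6) and Markov's inequality give
$$\mathbf P(B_1)\ge\frac12-\frac1{\epsilon H}=\frac12-o(1).$$

*The number $i_0$ is usually in range.* Let $B_2$ be the event $1000\le i_0\le M/2$. We show that $\mathbf P(B_2)\ge0.9$ for large $n$.

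For the lower limit, the correlation between the label and the true feature is $\gamma=\frac12\sin a\cos^{J-1}a\ge a/8$. Put $\beta=e^{-m\gamma^2/8}$, which is $e^{-\Omega(\sqrt n)}$. Let $C$ be the set of columns whose inner product with the label vector is at least $m\gamma/2$. By Hoeffding's inequality, $\mathbf P\{\mathbf v\notin C\}\le\beta$, and $C$ has uniform measure at most $\beta$. Hence
$$\mathbf P\{\Lambda(\mathbf v)\le\beta^{-1/2}\}\le\beta+\beta^{1/2}.$$
Since $\mathbf EZ=1$, we also have $\mathbf P\{Z>n\}\le1/n$. So $i_0\ge\beta^{-1/2}/(Hn)\ge1000$ with probability $1-o(1)$.

For the upper limit, $Z\ge\Lambda(\mathbf c_1)/H$ gives $i_0\le\Lambda(\mathbf v)/\Lambda(\mathbf c_1)$. The quantities $\mathbf E\ln\Lambda(\mathbf v)$ and $-\mathbf E\ln\Lambda(\mathbf c_1)$ are the two Kullback–Leibler divergences between the laws of $(O,\mathbf v)$ and $(O,\mathbf c_1)$.

To bound them, draw the other blocks, their true indices, and two uniform columns $\mathbf c,\mathbf c'$. Generate the labels using $\mathbf c$ as the true column of block $j$ in one experiment, and using $\mathbf c'$ in a second. The pair $(O,\mathbf c)$ has the law of $(O,\mathbf v)$ in the first experiment and that of $(O,\mathbf c_1)$ in the second.

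The label probabilities in the two experiments lie in $[1/4,3/4]$ and differ by at most $a/2$. Each label therefore contributes divergence at most $(a/2)^2/(3/16)=4a^2/3$. By the data processing inequality, both divergences are at most $4ma^2/3\le3\sqrt n$.

Furthermore, $\mathbf E(\ln\Lambda(\mathbf v))^-\le\mathbf E[1/\Lambda(\mathbf v)]=1$ and $\mathbf E(\ln\Lambda(\mathbf c_1))^+\le\mathbf E\Lambda(\mathbf c_1)=1$. It follows that $\mathbf E(\ln i_0)^+\le6\sqrt n+2$. Since $\ln(M/2)\ge100\sqrt n-1$, Markov's inequality gives $\mathbf P\{i_0>M/2\}\le0.07$ for large $n$.

*Varying the true index.* For large $n$ we now have $\mathbf P(B_1\cap B_2)\ge1/3$. Fix $\mathcal G$ in this event, and consider an integer $i\in[i_0,2i_0]$ with $\omega_i\le\epsilon$. If $I_j^*=i$, then the probability (7) lies in $[1/4,3/4]$. By $B_1$, one of the two conditional laws is $4\epsilon$-frozen. So block $j$ is pivotal.

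At most $100$ indices have $\omega_i>\epsilon$. Hence there are at least $i_0-101\ge i_0/2$ such integers, and each has $p_i\ge1/(2i_0H)$. Since $I_j^*$ is independent of $\mathcal G$, block $j$ is pivotal with conditional probability at least $1/(4H)$. Multiplying by $1/3$ proves the claim. $\square$
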